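# The Least Overshoot for Prescribed Poles in a Sector

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(A,B)$ be a controllable pair, and prescribe closed-loop poles of modulus at least one in a fixed sector of half-angle less than $\pi/2$ about the negative real axis. The poles may be repeated, and their ratios may be arbitrarily large. We prove that the least overshoot of $e^{(A+BK)t}$, over all real gains $K$ that place these poles, is $e^{\omega}$ up to factors depending only on $(A,B)$ and the sector. Here $\omega$ is the value of an explicit linear program whose data are the controllability indices and the logarithms of the moduli of the poles. We construct a gain of optimal order, and solve the program in closed form for two inputs. For two triple integrators with triple poles at $-\lambda$ and $-\lambda^2$, $\lambda\ge1$, the least overshoot has order $\lambda^{5/2}$, while decoupled and cascade designs cannot go below order $\lambda^3$.

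**Keywords:** Pole placement, overshoot, controllability indices, linear programming.

## 1. Introduction

We study the controllable system
$$\dot x=Ax+Bu,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m, \tag{1}$$
with redundant inputs removed, so that $B$ has rank $m$. Vectors carry the Euclidean norm and matrices the induced norm. Sharpening the Squashing Lemma, Cheng, Guo, Lin and Wang [3] proved that for each $\lambda\ge1$ some gain $K$ satisfies
$$\|e^{(A+BK)t}\|\le M\lambda^Le^{-\lambda t},\qquad t\ge0, \tag{2}$$
with $L=(n-1)(n+2)/2$ and $M$ independent of $\lambda$. They reduce (1) to a single input by Heymann's Lemma, and then place real poles of comparable size.

Izmailov [5] showed that fast poles force a large overshoot, and further estimates appear in [14] and [10]. When only the decay rate is specified, the best exponent in (2) is known. Quan and Wang [12] prove that it is $\mu-1$, where $\mu$ is the largest controllability index.

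In a pole placement problem, however, the whole spectrum is specified, and it may involve many time scales. With several inputs, many gains produce that spectrum. How small can their overshoot be? This note answers the question up to constant factors, for every controllable pair and every spectrum of modulus at least one in a fixed sector. The answer is the exponential of the value of a linear program. It does not involve the $m$ fastest poles. It can contain fractional powers of the others, and attaining it can require coupling between parts of the plant that are not coupled in open loop.

## 2. Main Result

Let $\mu_1\le\dots\le\mu_m$ be the controllability indices of $(A,B)$. Put $\nu_k=\mu_1+\dots+\mu_k$, so that $\nu_0=0$ and $\nu_m=n$. Fix $0\le\theta<\pi/2$. The prescribed poles $-\lambda_1,\dots,-\lambda_n$ form a list closed under conjugation, with
$$1\le|\lambda_1|\le\dots\le|\lambda_n|,\qquad |\arg\lambda_i|\le\theta. \tag{3}$$
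Write $\ell_i=\log|\lambda_i|$ and $\alpha=\min_i\operatorname{Re}\lambda_i$.

For a finite list $a$ of nonnegative numbers, let $S_d(a)$ be the sum of the entries that remain after the $d$ largest are deleted. It is zero if none remain.

Let $a^0$ be the empty list and let $a^m=(\ell_1,\dots,\ell_{n-m})$. The unknowns of our program are a real number $w$ and, for each $0<k<m$, a nondecreasing list $a^k$ of $\nu_k-k$ nonnegative numbers. The constraints are
$$S_{\lfloor (i+j)/2\rfloor}(a^k)+S_{\lceil (i+j)/2\rceil}(a^k)\le S_i(a^{k-1})+S_j(a^{k+1}), \tag{4}$$
$$S_d(a^m)\le S_d(a^{m-1})+w, \tag{5}$$
for $0<k<m$ and $0\le i,j,d\le n$. **Define $\omega$ to be the least feasible $w$.**

Since the lists are ordered, this is a linear program, with at most $n^2$ unknowns and $O(n^3)$ constraints. It is feasible, as one sees by taking the unknown lists to be zero and $w$ large. The case $d=n$ of (5) gives $\omega\ge0$.

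**Proposition 2.1** *Let $(A,B)$ be controllable with $\operatorname{rank}B=m$, and let the poles be closed under conjugation and satisfy (3).*

*(i) Every real $K$ that places these poles satisfies*
$$\sup_{t\ge0}\|e^{(A+BK)t}\|\ge c\,e^{\omega}, \tag{6}$$
*where $c>0$ depends only on $(A,B)$.*

*(ii) There is a real $K$ that places these poles and satisfies, for each $0<\varepsilon\le1/2$,*
$$\|e^{(A+BK)t}\|\le Me^{\omega}e^{-(1-\varepsilon)\alpha t},\qquad t\ge0, \tag{7}$$
*where $M$ depends only on $(A,B)$, $\theta$ and $\varepsilon$.*

*(iii) Suppose also that $|\lambda_i-\lambda_j|\ge\delta\max\{|\lambda_i|,|\lambda_j|\}$ for $i\ne j$, where $0<\delta\le1$. Then the same $K$ satisfies (7) with $\varepsilon=0$, and $A+BK$ has an eigenvector matrix $W$ with $\|W\|\|W^{-1}\|\le Me^\omega$. Here $M$ depends only on $(A,B)$, $\theta$ and $\delta$.*

For one input the gain is unique, and (5) gives $e^\omega=|\lambda_1\cdots\lambda_{n-1}|$. We claim no novelty for that case. For two inputs the program can still be solved by hand.

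**Corollary 2.2** *If $m=2$, then in Proposition 2.1*
$$e^\omega=\max\Big\{|\lambda_1\cdots\lambda_{n-2}|^{1/2},\ \ |\lambda_1\cdots\lambda_{\mu_2-1}|,\ \ \max_{1\le j<\mu_1}\prod_{i=n-2j}^{n-j-1}|\lambda_i|\Big\}. \tag{8}$$
*Empty products equal one, and the last term is absent if $\mu_1=1$.*

Proposition 2.1 goes beyond earlier estimates in two respects. First, the bounds of [3] and [12] involve one number, the decay rate. Ours match for each spectrum satisfying (3), uniformly in the ratios of the poles, and they contain the exponent of [12] as a special case (Remark 2.3). Second, the overshoot of a stable diagonalizable matrix is at most $\|W\|\|W^{-1}\|$. Thus, for separated poles, (i) and (iii) also give the order of the optimal eigenvector condition number in robust pole assignment [6]. Mehrmann and Xu [9] give formulas and conditioning bounds for that problem. We know of no earlier matching bounds, for either quantity, that cover several inputs and arbitrary ratios of poles.

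Several ideas in the proof are borrowed. The lower bound uses Potapov's factorization [11] and Newton polygons of matrix polynomials, as in [1]. The construction adapts the bordering method for prescribing the spectra of nested submatrices [4], [8]. The inequalities (4) resemble the hive inequalities of Knutson and Tao [7], which Speyer [13] obtained from the sizes of coefficients of determinants.

**Proof of Proposition 2.1.** In Steps 1–5 the pair $(A,B)$ is in Brunovský form, so it consists of $m$ chains of integrators, of lengths $\mu_1,\dots,\mu_m$. Constants implied by $\lesssim$, $\asymp$ and $O(1)$ depend only on these lengths. In Step 5 they may also depend on $\theta$ and $\varepsilon$.

*Step 1: another form of the program.* For a list $a$ and $\tau\ge0$, put $f_a(\tau)=\sum_i\min\{\tau,a_i\}$. Lists of length $N$ give exactly the concave, piecewise linear functions that vanish at $0$, are eventually constant, and have integer slopes at most $N$. Moreover,
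$$f_a(\tau)=\min_{d\ge0}\big(S_d(a)+d\tau\big),\qquad S_d(a)=\max_{\tau\ge0}\big(f_a(\tau)-d\tau\big), \tag{9}$$
and the minimum is attained at some $d\le N$.

The function $2f_a$ comes from writing each entry of $a$ twice. Hence the left side of (4) equals $\max_\tau\big(2f_{a^k}(\tau)-(i+j)\tau\big)$. By (9), the constraints (4), with a number $\gamma\ge0$ added on the right, are equivalent to
$$2f_{a^k}\le f_{a^{k-1}}+f_{a^{k+1}}+\gamma .$$
Likewise, (5) is equivalent to $f_{a^m}\le f_{a^{m-1}}+w$.

Now consider lists $b^0,\dots,b^m$ of nonnegative numbers, where $b^k$ has length $\nu_k$ and $b^m=(\ell_1,\dots,\ell_n)$. Put $g_k=f_{b^k}$, and consider the following inequalities on $[0,\infty)$:
$$2g_k\le g_{k-1}+g_{k+1}+\gamma\quad(0<k<m),\qquad g_m(\tau)\le g_{m-1}(\tau)+\tau+w. \tag{10}$$
We need two facts.

**(a)** The system (10) has a solution with $\gamma=0$ and $w=\omega$.

**(b)** Every solution with $\gamma\ge0$ has $w\ge\omega-C\gamma$, where $C$ depends only on the indices.

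For (a), take an optimal point of the program and append $\ell_{n-m+1},\dots,\ell_{n-m+k}$ to $a^k$. This adds $\sum_{j\le k}\min\{\tau,\ell_{n-m+j}\}$ to $f_{a^k}$. The increments of this sum in $k$ are nondecreasing and at most $\tau$, so (10) holds.

For (b), form $a^k$ by deleting the $k$ largest entries of $b^k$ and sorting the rest. Then
$$f_{a^k}(\tau)=\max_{0\le\sigma\le\tau}\big(g_k(\sigma)-k\sigma\big).$$
Evaluate each inequality of (10) at the maximizing $\sigma$ for its left side. This shows that these lists satisfy (5), and satisfy (4) up to the error $\gamma$.

Write the program as $\min\{p^Tv:Hv\ge h\}$, where $H$ and $p$ depend only on the indices. By duality, $\omega=y^Th$ for one of the finitely many vertices $y$ of $\{y\ge0:H^Ty=p\}$. If $Hv\ge h-\gamma\mathbf 1$, then $p^Tv=y^THv\ge\omega-\gamma\,y^T\mathbf 1$. This proves (b).

*Step 2: the resolvent.* Put $F=A+BK$ and
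$$V(z)=z(I-zA)^{-1}B,\qquad R(z)=I-KV(z).$$
Column $j$ of $V(z)$ has the entries $z^{\mu_j},\dots,z^2,z$ in the $j$th block and zeros elsewhere. So $\|V(z)u\|\asymp|z|\|u\|$ for $|z|\le2$, and column $j$ of $R$ has degree at most $\mu_j$. Since $A$ is nilpotent and $I-zF=(I-zA)(I-VK)$,
$$\det R=\det(I-zF),\qquad (I-zF)^{-1}=(I+VR^{-1}K)(I-zA)^{-1}. \tag{11}$$
In particular, $K$ places the poles if and only if $\det R(z)=\prod_i(1+\lambda_iz)$.

*Step 3: the lower bound.* Let $K$ place the poles, and let $\Omega=\sup_{t\ge0}\|e^{Ft}\|\ge1$. For real $0<z\le1$,
$$\|(I-zF)^{-1}\|=\Big\|\frac1z\int_0^\infty e^{-t/z}e^{Ft}\,dt\Big\|\le\Omega .$$
By (11), $\|R^{-1}K\|\lesssim\Omega/z$. The identity $R^{-1}=I+R^{-1}KV$ then gives $\|R^{-1}\|\lesssim\Omega$.

The gain may be arbitrarily large, so we normalize by setting $G=(I+KK^T)^{-1/2}R$. Since $\|G^{-1}\|=\|[\,R^{-1},\ R^{-1}K\,]\|$, we have
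$$\|G(z)\|\lesssim1\quad(|z|\le2),\qquad \|G(z)^{-1}\|\lesssim\Omega/z\quad(0<z\le1). \tag{12}$$

The zeros of $\det G$ are $z_i=-1/\lambda_i$, and $0<|z_i|\le1$. The function $\beta_i(z)=2(z-z_i)/(4-\bar z_iz)$ has modulus one on $|z|=2$. Choose an orthogonal projection $\Pi_1$ of rank one with $\Pi_1G(z_1)=0$. Then $(I-\Pi_1+\beta_1\Pi_1)^{-1}G$ is analytic in $|z|<4$ and has determinant $\det G/\beta_1$. Repeating this for $z_2,\dots,z_n$ gives
$$G=\Theta U,\qquad \Theta=\prod_{i=1}^n(I-\Pi_i+\beta_i\Pi_i),$$
where $U$ is analytic in $|z|<4$ and $\Theta$ is unitary on $|z|=2$. By (12) and the maximum principle, $\|U\|\lesssim1$ on $|z|\le2$. As $\Theta^{-1}=UG^{-1}$, it follows that
$$\|\Theta(z)^{-1}\|\lesssim\Omega/z\qquad(0<z\le1). \tag{13}$$

Let $\wedge^k\Theta$ be the $k$th compound matrix, whose norm is the product of the $k$ largest singular values of $\Theta$. Define
$$Q_k(z)=\prod_{i=1}^n(4-\bar z_iz)\cdot\wedge^k\Theta(z),\qquad 0\le k\le m.$$
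The compound of each factor of $\Theta$ is affine in $\beta_i$. Hence $Q_k$ is a matrix polynomial of degree at most $n$. Also $Q_k(0)\ne0$, and $\|Q_k\|\asymp1$ on $|z|=2$.

For a matrix polynomial $Q=\sum_{d\le n}Q^{(d)}z^d$ and $r>0$, put $[Q]_r=\max_d\|Q^{(d)}\|r^d$. For two such polynomials of given sizes,
$$[Q]_r\asymp\max_{|z|=2r}\|Q(z)\|,\qquad [Q]_r[\tilde Q]_r\asymp\max_{r/2\le z\le r}\|Q(z)\|\|\tilde Q(z)\|. \tag{14}$$
Indeed, we may scale to $r=1$. The right sides are then continuous and positive on the compact set $[Q]_1=[\tilde Q]_1=1$.

Let $0<r\le1$. Since $Q_m=2^n\prod_i(z-z_i)$, (14) gives
$$[Q_k]_1\asymp1,\qquad [Q_0]_r\asymp1,\qquad [Q_m]_r\asymp\prod_i\max\{r,|z_i|\}.$$
The ordering of the singular values gives $\|Q_{k-1}\|\|Q_{k+1}\|\le\|Q_k\|^2$ pointwise, and $\|Q_{m-1}\|=|Q_m|\,\|\Theta^{-1}\|$. By (13) and (14),
$$[Q_{k-1}]_r[Q_{k+1}]_r\lesssim[Q_k]_r^2,\qquad [Q_{m-1}]_r\lesssim\frac{\Omega}{r}[Q_m]_r. \tag{15}$$

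The indices enter through one more estimate. Let $\chi$ be the exterior product of the first $k$ columns of $G$. It is a nonzero polynomial of degree at most $\nu_k$. We have $\chi=(\wedge^k\Theta)\tilde\chi$, where $\tilde\chi$ is the corresponding product for $U$. On $|z|=2$ the norms of $\chi$ and $\tilde\chi$ agree, so $\|\tilde\chi\|\lesssim[\chi]_1$ on $|z|\le2$. Therefore
$$r^{\nu_k}[\chi]_1\le[\chi]_r\lesssim[Q_k]_r[\chi]_1,\qquad\text{and so}\qquad [Q_k]_r\gtrsim r^{\nu_k}. \tag{16}$$

For $0<k<m$ define
$$g_k(\tau)=\min\Big\{\nu_k\tau,\ \log\frac{[Q_k]_1}{[Q_k]_{e^{-\tau}}}\Big\}.$$
This function is concave and piecewise linear, vanishes at $0$, and has integer slopes at most $\nu_k$. It is eventually constant because $Q_k(0)\ne0$. Thus $g_k=f_{b^k}$ for a list $b^k$ of length $\nu_k$. Take $g_0$ and $g_m$ as in Step 1. By (16) and the estimates preceding (15),
$$g_k(\tau)=-\log[Q_k]_{e^{-\tau}}+O(1),\qquad 0\le k\le m,\quad \tau\ge0.$$
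So (15) says that (10) holds with $\gamma=O(1)$ and $w=\log\Omega+O(1)$. Fact (b) yields $\log\Omega\ge\omega-O(1)$, which is (6).

*Step 4: construction of the gain.* Take the lists $b^k$ from fact (a), and put
$$E_k(r)=\prod_{i=1}^{\nu_k}\max\{r,e^{-b^k_i}\}.$$
For $r\le1$ this equals $e^{-g_k(\log(1/r))}$, and for $1\le r\le2$ it is $\asymp1$. By (10), the differences $g_k-g_{k-1}$ are nondecreasing in $k$ and at most $\tau+\omega$. Hence, for $0<r\le2$,
$$E_{k-1}E_{k+1}\lesssim E_k^2\quad(0<k<m),\qquad \frac{E_{k-1}}{E_k}\lesssim\frac{e^\omega}{r}\quad(0<k\le m). \tag{17}$$

For $0<k<m$ and $1\le i\le\nu_k$, choose numbers $\zeta_{k,i}\in\{1,\frac12,\frac14,\dots\}$, distinct for distinct pairs $(k,i)$, with
$$2^{-n^2}e^{-b_i^k}<\zeta_{k,i}\le e^{-b_i^k}.$$
This is possible because fewer than $n^2$ numbers are needed. Define the real polynomials
$$P_0=1,\qquad P_k=\prod_{i=1}^{\nu_k}(z-\zeta_{k,i})\quad(0<k<m),\qquad P_m=\prod_{i=1}^n(z+1/\lambda_i).$$
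For every $k$ we have $|P_k(z)|\lesssim E_k(|z|)$. Any two of the chosen numbers satisfy $|\zeta-\zeta'|\ge\frac12\max\{\zeta,\zeta'\}$. So at a root $\zeta$ of $P_k$, $0<k<m$, we have $|\zeta P_k'(\zeta)|\asymp E_k(\zeta)$. By (17), the numbers
$$\kappa_\zeta=-\frac{P_{k-1}(\zeta)P_{k+1}(\zeta)}{\big(\zeta P_k'(\zeta)\big)^2}$$
satisfy $|\kappa_\zeta|\lesssim1$.

We now build real $k\times k$ matrices $G_k(z)$ and real rational vectors $\phi_k(z),\psi_k(z)$ with three properties:

- $G_k$ is a polynomial, $\det G_k=P_k$, and column $j$ has degree at most $\mu_j$.
- $\phi_k$ and $\psi_k$ have last entry one, and have poles only at roots of $P_{k-1}$.
- $G_k\phi_k=G_k^T\psi_k=(P_k/P_{k-1})e_k$, where $e_k$ is the last unit vector.

Start with $G_1=P_1$ and $\phi_1=\psi_1=1$. Given these objects for some $k<m$, put
$$\xi(z)=\sum_{P_k(\zeta)=0}\frac{\zeta}{z-\zeta}\,\phi_k(\zeta),\qquad \eta(z)=\sum_{P_k(\zeta)=0}\frac{\kappa_\zeta\,\zeta}{z-\zeta}\,\psi_k(\zeta),$$
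and set
$$G_{k+1}=\begin{pmatrix}I&0\\ \eta^T&1\end{pmatrix}\begin{pmatrix}G_k&0\\0&P_{k+1}/P_k\end{pmatrix}\begin{pmatrix}I&\xi\\0&1\end{pmatrix},\quad \phi_{k+1}=\begin{pmatrix}-\xi\\1\end{pmatrix},\quad \psi_{k+1}=\begin{pmatrix}-\eta\\1\end{pmatrix}. \tag{18}$$
The determinant formula and the last two properties are immediate. We check that $G_{k+1}$ is a polynomial.

At a root $\zeta$ of $P_k$ we have $G_k(\zeta)\phi_k(\zeta)=0$ and $\psi_k(\zeta)^TG_k(\zeta)=0$. Hence the off-diagonal blocks $G_k\xi$ and $\eta^TG_k$ have no poles. Differentiating the identity for $G_k\phi_k$ at $\zeta$, and multiplying by $\psi_k(\zeta)^T$, gives
$$\psi_k(\zeta)^TG_k'(\zeta)\phi_k(\zeta)=P_k'(\zeta)/P_{k-1}(\zeta).$$
Thus $\eta^TG_k\xi$ has at most a simple pole at $\zeta$, with residue
$$\kappa_\zeta\,\zeta^2\frac{P_k'(\zeta)}{P_{k-1}(\zeta)}=-\frac{P_{k+1}(\zeta)}{P_k'(\zeta)}.$$
So the corner entry $\eta^TG_k\xi+P_{k+1}/P_k$ has no poles either. The degree bounds hold because $\xi$ and $\eta$ vanish at infinity, $P_{k+1}/P_k$ grows like $z^{\mu_{k+1}}$, and $\mu_1\le\dots\le\mu_{k+1}$. This completes the induction.

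We have $|\zeta/(z-\zeta)|\le2$ whenever $\operatorname{Re}z\le0$ or $z$ is another of the chosen numbers. By induction, $\|\phi_k\|\lesssim1$ and $\|\psi_k\|\lesssim1$ in the closed left half-plane and, if $k<m$, at the roots of $P_k$. Iterating (18) therefore gives
$$G_m=X\operatorname{diag}(P_1/P_0,\dots,P_m/P_{m-1})\,Y, \tag{19}$$
where $\|X^{\pm1}\|\lesssim1$ and $\|Y^{\pm1}\|\lesssim1$ for $\operatorname{Re}z\le0$. In that half-plane, $|P_k(z)|\asymp E_k(|z|)$ for $k<m$. In particular $\|G_m\|\lesssim1$ on $[-2,-1]$, so the coefficients of $G_m$ are $O(1)$.

By the degree bounds, $G_m(z)=G_m(0)-ZV(z)$ for a real $m\times n$ matrix $Z$ with $\|Z\|\lesssim1$. Since $\det G_m(0)=P_m(0)\ne0$, we may define
$$K=G_m(0)^{-1}Z.$$
Then $R=G_m(0)^{-1}G_m$ has determinant $\prod_i(1+\lambda_iz)$, so $K$ places the poles exactly. Moreover $R^{-1}K=G_m^{-1}Z$.

*Step 5: the decay estimate.* Let $\Gamma$ be the positively oriented boundary of the union of the discs $|s+\lambda_i|<\varepsilon\operatorname{Re}\lambda_i$. On $\Gamma$ we have $\operatorname{Re}s\le-(1-\varepsilon)\alpha$ and $|s|\ge1/2$. Also $\int_\Gamma|ds|/|s|\le2\pi n$.

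Let $s\in\Gamma$ and $z=1/s$, so that $\operatorname{Re}z<0$ and $|z|\le2$. For every $i$ we have $|s+\lambda_i|\ge\varepsilon|\lambda_i|\cos\theta$, and hence $|s+\lambda_i|\gtrsim\max\{|s|,|\lambda_i|\}$. Dividing by $|s\lambda_i|$ and multiplying over $i$ gives $|P_m(z)|\gtrsim E_m(|z|)$. By (17) and (19), $\|G_m(z)^{-1}\|\lesssim e^\omega/|z|$. Then (11) gives $\|(I-F/s)^{-1}\|\lesssim e^\omega$ on $\Gamma$, and (7) follows from
$$e^{Ft}=\frac1{2\pi i}\int_\Gamma e^{st}(I-F/s)^{-1}\frac{ds}{s}. \tag{20}$$

For (iii), take $\varepsilon=\delta/3$. The closed discs are then disjoint. Integration around each one shows that every spectral projection of $F$ has norm $\lesssim e^\omega$. Expanding $e^{Ft}$ in these projections gives (7) with $\varepsilon=0$. If the eigenvector matrix $W$ has unit columns, the norms of the rows of $W^{-1}$ are the norms of the projections. Hence $\|W\|\|W^{-1}\|\lesssim e^\omega$.

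*Step 6: general pairs.* By Brunovský's theorem [2], there are real matrices $K_0,T,T_1$, with $T$ and $T_1$ invertible, such that $(T^{-1}(A+BK_0)T,\ T^{-1}BT_1)$ consists of integrator chains of lengths $\mu_1,\dots,\mu_m$. The map $\tilde K\mapsto K_0+T_1\tilde KT^{-1}$ is a bijection between the gains of the two pairs. Corresponding closed-loop matrices are similar through the fixed matrix $T$. So all the estimates carry over, at the cost of a factor $\|T\|\|T^{-1}\|$. $\Box$

**Proof of Corollary 2.2.** Put $\sigma_d=S_d(a^2)$ and $c_d=S_d(a^1)$. The sequence $\sigma_d$ is convex and nonincreasing. The possible sequences $c_d$ are exactly the nonnegative convex sequences that vanish for $d\ge\mu_1-1$. Since $a^0$ is empty, it suffices to impose (4) with $i=0$. The constraints become
$$c_d\ge\sigma_d-w,\qquad c_d+c_{d'}\le\sigma_{d+d'}\quad\text{for }d'\in\{d,d+1\}.$$
They imply
$$w\ge\sigma_0/2,\qquad w\ge\sigma_{\mu_1-1},\qquad w\ge\sigma_d-\sigma_{2d+1}\quad(0\le d\le\mu_1-2). \tag{21}$$

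Conversely, assume (21) and take $c_d=\max\{\sigma_d-w,0\}$. This sequence is convex and vanishes for $d\ge\mu_1-1$. If $c_{d'}>0$, convexity of $\sigma$ gives
$$c_d+c_{d'}=\sigma_d+\sigma_{d'}-2w\le\sigma_0+\sigma_{d+d'}-2w\le\sigma_{d+d'}.$$
If $c_d>0=c_{d'}$, then $d'=d+1$ and $d\le\mu_1-2$, and the constraint is the last inequality of (21). If $c_d=0$, the constraint is trivial. So $\omega$ is the largest right side in (21), which is (8) with $j=d+1$. $\Box$

**Remark 2.3** Step 3 does not use the bound on $\arg\lambda_i$. Thus (6) holds for every gain whose poles all have modulus at least one. Taking $d=\nu_{m-1}-(m-1)$ in (5) gives
$$\omega\ge\ell_1+\dots+\ell_{\mu_m-1}.$$
When all the moduli agree, equality holds: give every entry of every $a^k$ the value $\ell_1$. This recovers the optimal exponent $L=\mu_m-1$ of [12]. For the upper bound in (2), place all poles at $-2\lambda$ and take $\varepsilon=1/2$.

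## 3. An Example

The next example shows that the square root in (8) can be the dominant term.

**Example 3.1** Take two independent triple integrators,
$$y_1'''=u_1,\qquad y_2'''=u_2,\qquad x=(y_1,y_1',y_1'',y_2,y_2',y_2'')^T.$$
For $\lambda\ge1$, prescribe three poles at $-\lambda$ and three at $-\lambda^2$. By Corollary 2.2, the least overshoot has order
$$\max\{|\lambda_1\lambda_2\lambda_3\lambda_4|^{1/2},\ |\lambda_1\lambda_2|,\ |\lambda_4|,\ |\lambda_2\lambda_3|\}=\lambda^{5/2}.$$

A gain of this order is
$$K=\begin{pmatrix}0&-3\lambda^3&-\lambda^2-3\lambda&\lambda^{9/2}&2\lambda^{5/2}&\lambda^{1/2}\\ -\lambda^{9/2}&-3\lambda^{7/2}-\lambda^{5/2}&-3\lambda^{3/2}&0&-\lambda^4&-2\lambda^2\end{pmatrix}.$$
Indeed, for this gain
$$R(z)=(1+\lambda^2z)\begin{pmatrix}1+3\lambda z&-\lambda^{1/2}z(1+\lambda^2z)\\ \lambda^{3/2}z(3+\lambda z)&1+\lambda^2z\end{pmatrix},$$
and $\det R=(1+\lambda z)^3(1+\lambda^2z)^3$. On the contour of Step 5 with $\varepsilon=1/2$, either $|z|\asymp\lambda^{-1}$ or $|z|\asymp\lambda^{-2}$. In both cases Cramer's rule gives $|z|\|R^{-1}\|\lesssim\lambda^{-2}$. Since $\|K\|\lesssim\lambda^{9/2}$, formulas (11) and (20) yield
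$$\|e^{(A+BK)t}\|\lesssim\lambda^{5/2}e^{-\lambda t/2}.$$

Two standard designs do worse.

- Suppose that one of the off-diagonal $1\times3$ blocks of the gain is zero, as in a decoupled or cascade design. The closed-loop matrix is then block triangular, and one chain receives at least two poles at $-\lambda^2$. The case $m=1$ of Proposition 2.1, applied to that diagonal block, gives an overshoot of order at least $\lambda^3$.
- Suppose that the system is reduced to one input by a fixed application of Heymann's Lemma, as in [3]. The case $m=1$, applied to the resulting pair, gives order $|\lambda_1\cdots\lambda_5|=\lambda^7$.

So for large $\lambda$, every design of optimal order must feed each chain back into the other.

## 4. Conclusion

For a controllable pair and prescribed poles of modulus at least one in a fixed sector, the least overshoot is determined up to constants by the linear program (4)–(5). If the poles are also separated in the relative sense, the same program gives the order of the least eigenvector condition number. The constants depend on the pair, and hence on its dimension, and we have not optimized them. The lower bound remains valid for lightly damped poles of modulus at least one, but we do not claim that it is sharp there.

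## References

[1] M. Akian, S. Gaubert and M. Sharify, Log-majorization of the moduli of the eigenvalues of a matrix polynomial by tropical roots, arXiv:1304.2967.

[2] P. Brunovský, A classification of linear controllable systems, *Kybernetika* 6 (1970).

[3] D. Cheng, L. Guo, Y. Lin and Y. Wang, A note on overshoot estimation in pole placements, with erratum, arXiv:math/0509705.

[4] K. Fan and G. Pall, Imbedding conditions for Hermitian and normal matrices, *Canad. J. Math.* 9 (1957).

[5] R. N. Izmailov, The peak effect in stationary linear systems with scalar inputs and outputs, *Autom. Remote Control* 48 (1987).

[6] J. Kautsky, N. K. Nichols and P. Van Dooren, Robust pole assignment in linear state feedback, *Int. J. Control* 41 (1985).

[7] A. Knutson and T. Tao, The honeycomb model of $GL_n(\mathbb C)$ tensor products I, *J. Amer. Math. Soc.* 12 (1999).

[8] B. Kostant and N. Wallach, Gelfand–Zeitlin theory from the perspective of classical mechanics I, in *Studies in Lie Theory*, Birkhäuser, 2006.

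[9] V. Mehrmann and H. Xu, An analysis of the pole placement problem II. The multi-input case, *Electron. Trans. Numer. Anal.* 5 (1997), 77–97.

[10] B. T. Polyak, A. A. Tremba, M. V. Khlebnikov, P. S. Shcherbakov and G. V. Smirnov, Large deviations in linear control systems with nonzero initial conditions, *Avtomat. i Telemekh.* (2015), no. 6, 18–41.

[11] V. P. Potapov, The multiplicative structure of $J$-contractive matrix functions, *Trudy Moskov. Mat. Obshch.* 4 (1955).

[12] C. Quan and G. Wang, Endpoint asymptotics of optimal stabilization prefactors, arXiv:2609.05863.

[13] D. Speyer, Horn's problem, Vinnikov curves, and the hive cone, *Duke Math. J.* 127 (2005).

[14] H. J. Sussmann and P. V. Kokotović, The peaking phenomenon and the global stabilization of nonlinear systems, *IEEE Trans. Automat. Control* 36 (1991).
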